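# Currency or Marriage: A Dichotomy for Tunable Matching Markets with Application to Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify two-sided matching markets by the utility frontiers that their links may carry. A *context* is a set of agreement functions, in the sense of Hamza and Shamma, on finitely many agent types. We assume that it is *tunable*: all aspiration levels are connected by links that have strictly decreasing frontiers and whose quality can be lowered continuously to nothing. Its other agreement functions are arbitrary. We prove that exactly one of two alternatives holds. Either utility becomes transferable after each type rescales it, or the context simulates every stable marriage problem, with linear overhead, at a fixed precision, and with a bijection between stable matchings.

The alternative decides how fast a network of $n$ agents can clear. In the first case, with bounded degrees and aspiration levels, $\epsilon$-pairwise stability is reached in a number of rounds independent of $n$. In the second, for small $\epsilon$, every distributed algorithm needs $\Omega(n)$ rounds in the worst case, even at degree three. A cognitive radio relay market with freely varying channel gains is of the first kind when access time is fixed, and of the second when both time and power are negotiated.

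## I. Introduction

Two models anchor the theory of two-sided matching. In the assignment game of Shapley and Shubik [2], partners divide a surplus at a fixed rate of exchange. In the marriage problem of Gale and Shapley [3], they can transfer nothing. Many applications lie in between, because utility moves from one partner to the other along a curved frontier [4].

Hamza and Shamma [1] describe all such markets by *agreement functions*, which record whether two agents can meet given aspiration levels together. Their blind matching algorithm (BLMA) reaches an $\epsilon$-pairwise stable solution with probability one, whatever these functions are. That theorem treats all contexts alike and gives no rate. An application, however, does not present arbitrary frontiers. It generates them from a fixed technology and a parameter such as a channel gain. Which technologies give markets that behave like the assignment game, and which are as hard as the general problem?

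In this paper we answer this question for tunable contexts (Definition 3). Either each type of agent can rescale its utility so that every frontier becomes a line of slope $-1$, or the context contains the whole marriage problem. We say that the context *has a currency* in the first case and is *universal* in the second. An arbitrarily small departure from a currency, such as two different linear tax rates, already gives universality. Any algorithm for a universal context, run at one fixed precision, solves the context-free problem of [1] at every precision.

Next, we show that the same alternative determines the time needed for decentralized clearing. With a currency, and with bounded degrees and aspiration levels, a blind algorithm finishes in a number of rounds that does not depend on the size of the market. Without one, and for small $\epsilon$, linearly many rounds are needed in the worst case, and the loss of one link can force a constant fraction of all agents to change partners.

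Finally, we classify the cognitive radio market of [1]. It has a currency if only relay power is negotiated, and it is universal if access time is negotiated as well.

Section II discusses earlier work. Section III states and proves the dichotomy. Section IV derives the round complexity, Section V treats the radio application, and Section VI concludes.

## II. Related Literature

### A. Related Work in Matching Theory

Markets with nonlinear frontiers were analyzed by Demange and Gale [4]. BLMA extends to them the aspiration dynamics of Nax and Pradelski [5]. Several models contain both the assignment game and the marriage problem as special cases [6], [7], and Echenique [8] embeds matching with contracts in a market with salaries. In these works the frontiers are chosen to fit the instance. In our setting they are prescribed, and they may all be nearly linear.

It is well known that some nonlinear models become transferable after a change of scale; see Legros and Newman [9]. The existence of such a scale is a problem of additive measurement [10], [11]. Claim 1 below uses the classical method of that subject, due to Hölder, of counting copies of a small unit. Our contribution concerns what a market can do when no such scale exists. We show that it can amplify, and that amplification suffices for simulation. The layout of the simulation, with a line for each person and a crossing for each pair, follows Subramanian's network description of stable marriage [12].

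### B. Related Work in Distributed Matching

Bayati et al. [13] argue that realistic negotiation should take a time roughly independent of the size of the network. Floréen et al. [14] observe that exact stable marriage needs linearly many rounds, and we use their example. They, and Ostrovsky and Rosenbaum [15], obtain fast algorithms by tolerating a fraction of blocking pairs. Distributed algorithms for weighted matching [16], [17] also give an aggregate guarantee. Pairwise stability instead constrains every link and every single agent.

The algorithm in Section IV adapts the primal–dual scheme of [18], [19]. Its adjustment fades with distance, in the spirit of locally optimal load balancing [20].

## III. The Dichotomy

### A. Setup

An *agreement function* is a map $\mathcal A:\mathbb R_+^2\to\{0,1\}$ whose *agreeable set* $\{\mathcal A=1\}$ is bounded and downward closed. A *market* is a finite bipartite graph with sides $\mathcal K$ and $\mathcal L$ and an agreement function $\mathcal A_{k\ell}$ on each link. Pairs without a link never agree. We list the arguments of an agreement function in the order in which the two agents or types are named.

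**Definition 1** ([1]). *A matching and aspiration levels $c_j\ge0$ form an **$\epsilon$-pairwise stable** solution if:*

1. *$\mathcal A_{k\ell}(c_k,c_\ell)=1$ on every matched link;*
2. *$\mathcal A_{k\ell}(c_k+\epsilon,c_\ell+\epsilon)=0$ on every link;*
3. *$c_j=0$ for every single agent $j$.*

A matching is *$\epsilon$-stable* if it is part of such a solution.

**Definition 2.** *A **context** has a finite nonempty set of types, each assigned to one side. Type $s$ has a range $R_s=[0,\omega_s)$, where $0<\omega_s\le\infty$. For opposite types $s,t$, the context specifies a set $\mathcal C_{st}$ of agreement functions, each with its agreeable set inside a compact subset of $R_s\times R_t$.*

In a market *over* the context, every agent has a type, and each link between types $s$ and $t$ carries a member of $\mathcal C_{st}$.

**Definition 3.** *Let $D\subseteq R_s\times R_t$ be nonempty, downward closed and relatively open. A **tunable family** is a continuous $G:D\to\mathbb R$, strictly increasing in each argument, such that for every $\theta\in G(D)$ the set $\{G\le\theta\}$ is compact and is the agreeable set of a member of $\mathcal C_{st}$.*

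*A **station** is a pair $(s,a)$ with $a\in R_s$. Stations $(s,a)$ and $(t,b)$ are adjacent if $(a,b)$ is in the domain of a tunable family between $s$ and $t$. The context is **tunable** if the graph of stations is connected.*

In words, $G(a,b)$ is the link quality needed to deliver the levels $a$ and $b$. The available qualities may be bounded. Agreement functions outside the tunable families may have flat pieces and jumps.

**Definition 4.** *A **currency** consists of continuous, strictly increasing functions $\varphi_s:R_s\to\mathbb R_+$ with $\varphi_s(0)=0$, such that each $\mathcal A\in\mathcal C_{st}$ has a weight $w\ge0$ satisfying*

$$
\begin{aligned}
\varphi_s(a)+\varphi_t(b)<w&\ \Longrightarrow\ \mathcal A(a,b)=1,\\
\mathcal A(a,b)=1\text{ and }a,b>0&\ \Longrightarrow\ \varphi_s(a)+\varphi_t(b)\le w.
\end{aligned}\tag{1}
$$

Thus, apart from boundary points, every market over the context is an assignment game in the units $\varphi_s$.

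If a currency exists, then for every tunable family and any two points of its domain,

$$
G(a,b)<G(a',b')\iff \varphi_s(a)+\varphi_t(b)<\varphi_s(a')+\varphi_t(b').\tag{2}
$$

For the forward implication, raise $a$ and $b$ slightly and apply (1) to the sublevel set through the new point. For the converse, raise them slightly and use the contrapositive of the forward implication.

Two examples illustrate the definitions.

- The agreeable sets $\{a+b\le\theta\}$, $\theta\ge0$, form a tunable context with a currency.
- Add the sets $\{a+\lambda b\le\theta\}$ for one positive $\lambda\ne1$, so that some links tax transfers at a different rate. There is now no currency, since (2) would give $\varphi_t(1)=\varphi_s(1)=\varphi_t(1/\lambda)$.

A *marriage problem* is a finite bipartite multigraph $H=(V,E)$ in which each vertex strictly ranks its edges and prefers any of them to being single. A matching is *stable* if no edge outside it is preferred by both of its ends.

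**Definition 5.** *A context is **universal** if there are $\epsilon_0>0$, a constant $C$ and a finite set $\mathcal F$ of its agreement functions with the following property. Every marriage problem $H=(V,E)$ has a market $X(H)$ over the context, using only $\mathcal F$, such that:*

1. *$X(H)$ consists of a path for each vertex of $H$ and, for each edge of $H$, a **cross link** joining the paths of its ends. It has degree at most three and at most $C(|V|+|E|)$ agents.*
2. *For $0<\epsilon\le\epsilon_0$, restriction to the cross links is a bijection from the $\epsilon$-stable matchings of $X(H)$ to the stable matchings of $H$. This remains true after deleting any edges of $H$ together with their cross links.*

### B. Main Result

**Theorem 1.** *A tunable context either has a currency or is universal, and not both.*

Structural results on marriage therefore pass to every tunable context without a currency. For example, the $\epsilon$-stable matchings of its markets realize all finite distributive lattices, by Blair's theorem [21]. Such a context is also complete for the problem posed in [1].

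**Corollary 1.** *Fix a tunable context without a currency. Let $\eta>0$, and consider any market with $n$ agents, $m$ links and arbitrary agreement functions whose agreeable levels are at most $\gamma$. There is a market over the context, with $O(n+m\lceil\gamma/\eta\rceil^2)$ agents, each of whose $\epsilon_0$-stable matchings yields an $\eta$-pairwise stable solution of the given market.*

**Proof.** Form a marriage problem with an edge $(k,\ell,i,j)$ for all integers $i,j\ge1$ such that $\mathcal A_{k\ell}(i\eta,j\eta)=1$. Agent $k$ prefers larger $i$, agent $\ell$ prefers larger $j$, and ties are broken arbitrarily. Given a stable matching, assign the levels $i\eta$ and $j\eta$ to the ends of each of its edges, and zero to singles. A violation of condition 2 of Definition 1 would exhibit an edge preferred by both ends. Now apply Theorem 1. ∎

### C. Proof

We show here that a tunable context without a currency is universal. That the alternatives exclude each other is shown at the end of Section IV.

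The idea is to move intervals of utility from agent to agent along frontiers. If they always return unchanged, they can be counted, and this gives a currency. Otherwise some interval can be shrunk without limit, and a chain of agents acts as a switch.

An *increment* of type $s$ is an interval $I=[I^-,I^+]\subset R_s$ with $I^-<I^+$. It is *at* the station $(s,I^-)$.

Let $(s,a)$ and $(t,b)$ be adjacent through $G$, and let $[a,a']$ be an increment with $(a',b)\in D$. There is a unique $b'>b$ with

$$G(a,b')=G(a',b).$$

To find it, take the largest $b'$ for which $(a,b')$ lies in the compact set $\{G\le G(a',b)\}$, and use that $D$ is open. We say that this *step* carries $[a,a']$ to $[b,b']$. The reverse step undoes it. Since $G$ is continuous and strictly increasing, $b'$ depends continuously on $(a,a',b)$.

A *route* is a nonempty sequence of consecutive steps. It acts on the lengths of increments as an increasing homeomorphism between two intervals of the form $(0,h)$, with $h\le\infty$. Two increments are *equivalent*, or *copies* of each other, if some route carries one to the other. An increment is *rigid* if no two distinct copies of it are at the same station.

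Fix a station $o=(s_0,0)$. We will use three observations.

**(O1)** *An increment $I$ that is not rigid has a shorter copy at its own station.* Take copies $J\subsetneq J'$ at a common station, and apply to $J$ a route that carries $J'$ to $I$.

**(O2)** *If $I$ contains $m$ consecutive copies of $U$, so does every copy of $I$.* When a step carries $I$ to $J$, the level curve of $G$ defines a decreasing bijection from $I$ to $J$. This bijection sends each subincrement to a copy of it.

**(O3)** *Fix a type $s$ and $r\in R_s$. For all small $u>0$, the increment $[0,u]$ at $o$ has a copy $[a,T(a)]$ for every $a\in[0,r]$. The map $T$ is continuous and increasing, and $T(a)-a\to0$ uniformly as $u\to0$.* Since $(s,r)$ has a neighbor, some tunable family $G$ between $s$ and a type $t$ has $(r,0)$ in its domain. A fixed route from $o$ to $(t,0)$ carries $[0,u]$ to $[0,v]$, where $v\to0$ with $u$. For small $v$ we have $(r,v)\in D$, and we define $T$ by $G(T(a),0)=G(a,v)$.

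**Claim 1.** *Suppose that there are arbitrarily short rigid increments at $o$. Then there are continuous, strictly increasing functions $\varphi_s$, with $\varphi_s(0)=0$, such that equivalent increments have the same value $\varphi(I):=\varphi_s(I^+)-\varphi_s(I^-)$.*

**Proof.** Let $U_1,U_2,\dots$ be rigid increments at $o$ whose lengths tend to zero. In each range, lay copies of $U_i$ end to end from $0$, and call them *$i$-cells*. By (O3), for large $i$ the cells cover any given compact part of the range, and their lengths there tend to zero. By rigidity, every copy of $U_i$ starting in that part has the form $[a,T(a)]$.

Let $\nu_i(I)$ be the number of cell endpoints in $(I^-,I^+]$. This count is additive under concatenation and tends to infinity with $i$. The increment $I$ contains $\nu_i(I)-1$ consecutive cells and is covered by $\nu_i(I)+1$ cells. Conversely, if $I$ contains $m$ consecutive copies of $U_i$, then $\nu_i(I)\ge m$, because $T$ is increasing. By (O2), equivalent increments therefore satisfy $|\nu_i(I)-\nu_i(J)|\le1$.

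Applying this to the $j$-cells gives, for large $j$ and then all sufficiently large $i$,

$$(\nu_j(I)-1)(\nu_i(U_j)-1)\le\nu_i(I)\le(\nu_j(I)+1)(\nu_i(U_j)+1).$$

Fix a reference increment $I_*$. All limit points of $\nu_i(I)/\nu_i(I_*)$ lie between

$$\frac{\nu_j(I)-1}{\nu_j(I_*)+1}\qquad\text{and}\qquad\frac{\nu_j(I)+1}{\nu_j(I_*)-1}.$$

These bounds are positive and finite, and their ratio tends to one as $j\to\infty$. Hence $\varphi(I):=\lim_i\nu_i(I)/\nu_i(I_*)$ exists and is positive. It is additive, and it agrees on equivalent increments.

Set $\varphi_s(0)=0$ and $\varphi_s(a)=\varphi([0,a])$. Each level has a neighborhood covered by two $j$-cells, and each $j$-cell has value at most $1/(\nu_j(I_*)-1)\to0$. So $\varphi_s$ is continuous. ∎

Call an increment $I$ *positive* if $I^->0$. For positive increments $I,J$ of opposite types, write $J\Rightarrow I$ if some agreement function of the context satisfies

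$$\mathcal A(I^-+\rho,\,J^++\rho)=1\ \text{ for some }\rho>0,\qquad \mathcal A(I^+,J^-)=0.\tag{3}$$

Informally, the frontier of $\mathcal A$ maps $J$ into $I$. The relation persists when $J$ is shrunk. Write $J\Rightarrow^*I$ for a chain of one or more such relations.

**Claim 2.** *If $I$ and $J$ are positive and $J$ has a copy in the interior of $I$, then $J\Rightarrow^*I$.*

**Proof.** Take a route carrying $J$ into the interior of $I$. By openness and continuity, we may raise its intermediate stations slightly, so that all increments along it are positive.

Suppose that the last step, through $G$, carries $J_1$ to $J_0$. Put $\theta=G(J_0^+,J_1^-)=G(J_0^-,J_1^+)$. Then $G(I^-,J_1^+)<\theta$, while $(I^+,J_1^-)$ lies outside the closed set $\{G\le\theta\}$. Both facts survive a small enlargement of $J_1$ at both ends. So $I_1\Rightarrow I$ for some positive $I_1$ that contains $J_1$ in its interior. Repeat this argument backwards along the route. ∎

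**Claim 3.** *Suppose that there is no currency. For every type $s$ and every $r>0$, there are an increment $Y\subset(0,r)$ of type $s$ and an interior point $p$ of $Y$ such that*

$$Y\Rightarrow^*[p-\kappa,p+\kappa]\qquad\text{for all small }\kappa>0.$$

**Proof.** There are two scenarios.

*Scenario A: all sufficiently short increments at $o$ fail to be rigid.* Take a short increment $U$ at $o$, and let $u_*$ be the infimum of the lengths of its copies at $o$. Suppose that $u_*>0$. By (O1), some route from $o$ to $o$ shortens $[0,u_*]$. This route acts continuously on lengths near $u_*$, so it carries some copy of $U$ to a length below $u_*$. This is a contradiction, and so $u_*=0$.

Choose $U$ so short that it also has a copy $Y\subset(0,r)$ of type $s$, and let $p$ be the midpoint of $Y$. A fixed route from $o$ to $(s,p)$ gives arbitrarily short copies of $Y$ at $(s,p)$. Claim 2 completes this scenario.

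*Scenario B: there are arbitrarily short rigid increments at $o$.* Take the functions $\varphi_s$ of Claim 1. For each agreement function, let $w$ be the supremum of $\varphi_s(a)+\varphi_t(b)$ over its agreeable points with $a,b>0$, or zero if there are none. The second line of (1) then holds. Since there is no currency, the first line fails for some $\mathcal A$.

Measure both arguments of this $\mathcal A$ in the units $\varphi$. There are an agreeable point $P$ with positive coordinates and a nonagreeable point $Q$ such that $Q_1+Q_2<P_1+P_2$. Raising $Q$ slightly makes its coordinates positive too. Monotonicity excludes $Q\le P$. After exchanging the arguments if necessary, we have

$$0<Q_1-P_1<\lambda^2(P_2-Q_2)\qquad\text{for some }\lambda\in(0,1).$$

For $z\in[Q_2,P_2]$, let $f(z)=\sup\{x:\mathcal A(x,z)=1\}$. This function is nonincreasing, with values in $[P_1,Q_1]$. Its domain contains $\lfloor\lambda(P_2-Q_2)/h\rfloor$ consecutive intervals of length $h/\lambda$. For small $h$, therefore, $f$ drops by less than $\lambda h$ on one of them, say $[z,z+h/\lambda]$. Let $J_h=[z,z+h]$, and let $I_h$ be a slight enlargement of $[f(z+h/\lambda),f(z)]$ at both ends. Then

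$$J_h\Rightarrow I_h,\qquad\varphi(J_h)=h,\qquad\varphi(I_h)<\lambda h.$$

These increments stay in fixed compact parts of the ranges. Enlarge those parts to include a neighborhood of $0$ for type $s$. By (O3), increments there that have the same small value are copies of one increment at $o$. Claim 2 then gives $J\Rightarrow^*I$ whenever $J$ and $I$ are positive increments there, $\varphi(J)<\varphi(I)$, and $\varphi(I)$ is small.

Fix a small $h$, an increment $Y\subset(0,r)$ of type $s$ near $0$ with $\varphi(Y)<h$, and its midpoint $p$. Then

$$Y\Rightarrow^*J_h\Rightarrow I_h\Rightarrow^*J_{\lambda h}\Rightarrow I_{\lambda h}\Rightarrow^*J_{\lambda^2h}\Rightarrow\cdots$$

The values tend to zero, so the chain can be ended at $[p-\kappa,p+\kappa]$. ∎

We now construct $X(H)$. Choose a tunable family $G$ between a type $s$ on side $\mathcal K$ and a type $t$, and choose $r>0$ with $(r,r)\in D$. Claim 3 supplies $(Y,p)$ for $s$ and $(Z,q)$ for $t$, with $Y,Z\subset(0,r)$. Fix $\kappa$ so small that the claim applies, that $p\pm2\kappa$ and $q\pm2\kappa$ are interior to $Y$ and $Z$ respectively, and that

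$$\theta:=G(p+2\kappa,q+2\kappa)<\min\{G(Y^+,q-\kappa),\ G(p-\kappa,Z^+)\}.\tag{4}$$

The market has three kinds of parts.

- *Wires.* Fix a chain $Y=I_m\Rightarrow\cdots\Rightarrow I_0=[p-\kappa,p+\kappa]$. Its length $m$ is even. A wire is a path of agents $v_0,\dots,v_m$, where $v_i$ has the type of $I_i$ and the link $v_{i-1}v_i$ carries a function $\mathcal A_i$ that witnesses $I_i\Rightarrow I_{i-1}$.
- *Roads.* Consider a vertex on the first side of $H$ that ranks its edges $e_1\succ\cdots\succ e_d$. Its road has *junctions* $j_1,\dots,j_{d+1}$ of type $s$. Each $j_i$ with $i\le d$ stands for $e_i$ and is joined to $j_{i+1}$ by a wire with $v_0=j_i$ and $v_m=j_{i+1}$. The last junction is followed by a *stub* agent of type $t$, through a link with agreeable set $\{G\le G(p+2\kappa,0)\}$. Roads for the other side are built symmetrically from $(t,Z,q)$.
- *Cross links.* The two junctions that stand for an edge of $H$ are joined by a link with agreeable set $\{G\le\theta\}$.

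This satisfies condition 1 of Definition 5. We describe the arguments below for roads of the first side; the others are symmetric. Choose $\epsilon_0\le\kappa$ so small that $\rho=\epsilon_0$ works in (3) for every wire link, and that $(Y^-+\epsilon_0,\epsilon_0)$ is agreeable on the stub link. Impose the symmetric conditions for the other side, and let $0<\epsilon\le\epsilon_0$.

Direct each road towards its stub, and give each agent $v$ other than the stub an interval $I_v$. An inner agent $v_i$ of a wire gets $I_i$, the last junction gets $Y$, and the other junctions get $I_0\subset Y$.

**Claim 4.** *In every $\epsilon$-pairwise stable solution, each agent $v$ other than a stub satisfies the following.*

*(a) If $v$ is not matched to its successor, then $c_v>I_v^-$.*

*(b) If $v$ is matched to its successor, then $c_v<I_v^+$.*

**Proof.** On a wire, (3) and Definition 1 give

$$c_{v_i}\le I_i^+\ \Longrightarrow\ c_{v_{i-1}}>I_{i-1}^-,\tag{5}$$

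$$v_{i-1}v_i\text{ is matched and }c_{v_i}\ge I_i^-\ \Longrightarrow\ c_{v_{i-1}}<I_{i-1}^+.\tag{6}$$

Both assertions hold for a last junction. If it is not matched to its stub, the stub is single and has level zero, which gives (a). If it is, its level is at most $p+2\kappa<Y^+$.

Call agents *even* or *odd* according to their position on the road, so that junctions are even. We make two passes of backward induction over all roads.

The first pass proves (a) for even agents and (b) for odd agents. Suppose that an even agent is not matched to its successor. The successor has no cross link, so it is either single, with level zero, or matched to its own successor, in which case (b) applies to it. Either way (5) gives (a). Suppose next that an odd agent is matched to its successor. Then (a) applies to the successor, and (6) gives (b).

Now consider a matched cross link. By the first pass, its ends have levels above $p-\kappa$ and $q-\kappa$. By (4), these levels are then below $Y^+$ and $Z^+$, respectively.

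The second pass proves (a) for odd agents and (b) for even agents in the same way. The only new case is that the successor of an odd agent is a junction matched through its cross link. Its level is below $Y^+=I_m^+$, so (5) still applies. ∎

**Claim 5.** *Restriction to the cross links is a bijection from the $\epsilon$-stable matchings of $X(H)$ to the stable matchings of $H$.*

**Proof.** Take an $\epsilon$-pairwise stable solution. By Claim 4(a), only stubs can be single. A road without its stub has one more even agent than odd agents, and its odd agents can be matched only along the road. Hence exactly one junction, the *exit*, is matched through a cross link or to the stub. Even agents before the exit are matched to their successors, and those after it to their predecessors. The matched cross links therefore form a matching $\mu$ of $H$, and $\mu$ determines the whole matching.

Suppose that an edge outside $\mu$ is preferred by both ends. Its two junctions lie before their exits. By Claim 4(b), their levels are below $p+\kappa$ and $q+\kappa$. Since $\epsilon\le\kappa$, their cross link violates condition 2 of Definition 1. So $\mu$ is stable.

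Conversely, let $\mu$ be stable, and take the matching of $X(H)$ that it determines. Give level zero to stubs, $p+2\kappa$ to exits, and $Y^+$ to junctions after an exit. Assign the remaining levels backwards along the wires. If $c_{v_i}\in I_i$, then (3) gives $\mathcal A_i(I_{i-1}^-,c_{v_i})=1$ and $\mathcal A_i(I_{i-1}^+,c_{v_i})=0$. We can thus choose $c_{v_{i-1}}\in I_{i-1}$ with

$$\mathcal A_i(c_{v_{i-1}},c_{v_i})=1,\qquad\mathcal A_i(c_{v_{i-1}}+\epsilon,c_{v_i})=0.$$

Every link treated in this way satisfies Definition 1, whether or not it is matched. Four kinds of links remain.

- The first link of a wire that starts at or after the exit is unmatched. It is not agreeable, because the junction's level exceeds $I_0^+$.
- A matched stub link or cross link has its levels exactly on its frontier. It is agreeable and admits no joint improvement.
- An unmatched stub link has its junction at level $Y^+>p+2\kappa$, so it is not agreeable.
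- An unmatched cross link has at least one junction after its exit, since $\mu$ is stable. That junction has level $Y^+$ or $Z^+$, and the other has level at least $q-\kappa$ or $p-\kappa$, respectively. By (4), the link is not agreeable.

All single agents are stubs and have level zero. ∎

Neither proof requires a junction to have a cross link. The claims therefore remain valid after edges and their cross links are deleted, and the context is universal.

## IV. Decentralized Clearing Time

### A. Model and Result

Agents exchange messages along links in synchronous rounds, and each finally outputs a partner and a level. Let $n$ be the number of agents and $\Delta$ a known bound on the degrees. Each agent numbers its own links.

An algorithm is *blind* if it consults agreement functions only through yes/no tests at the two agents' current levels. In the upper bound, each agent knows its own scale $\varphi_s$ and the parameters of the algorithm. The lower bound allows identifiers, randomness, unlimited messages, and full knowledge of the incident agreement functions.

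**Theorem 2.** *Consider a tunable context.*

*(a) Suppose that it has a currency. Fix $\epsilon>0$ and bounds $\gamma_s<\omega_s$ on agreeable levels. There is an $N$, depending only on the context, $\epsilon$ and these bounds, such that a blind algorithm finds an $\epsilon$-pairwise stable solution of every market obeying the bounds. It takes $O(N^3\Delta^{2N})$ rounds deterministically, or $O(N^3\log n)$ rounds with high probability using unrestricted messages.*

*(b) Suppose that it has no currency, and let $0<\epsilon\le\epsilon_0$. Every algorithm that finds an $\epsilon$-stable matching with probability above $1/2$ needs $\Omega(n)$ rounds in the worst case. This holds even for markets of degree three that use a fixed finite set of agreement functions. In such markets, deleting one link can force $\Omega(n)$ agents to change partners.*

### B. Algorithm

We may assume that all $\gamma_s>0$. Let $W=\max_s\varphi_s(\gamma_s)$. Choose $\eta>0$ with $\varphi_s(a+\epsilon)-\varphi_s(a)\ge\eta$ whenever $0\le a\le\gamma_s-\epsilon$. Put $\delta=\eta/5$ and $N=\lceil W/\delta\rceil$.

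Each agent $j$ holds an amount of currency $x_j>0$. A link *passes its test* if the corresponding aspiration levels are agreeable. An amount outside the image of $\varphi_s$ fails automatically. By (1), a link between types $s$ and $t$ has weight $w\le\min\{\varphi_s(\gamma_s),\varphi_t(\gamma_t)\}$. Passing thus implies $x_k+x_\ell\le w$, and failing implies $x_k+x_\ell\ge w$.

**Algorithm 1.** Start with the empty matching, $x_k=(N+1)\delta$ on $\mathcal K$, and $x_\ell=\delta$ on $\mathcal L$. All agents of $\mathcal K$ are *active*. Repeat the following phase $N$ times.

1. Test every link. Draw an arc $k\to\ell$ on each unmatched link that passes, and an arc $\ell\to k$ on each matched link that fails.
2. A *sink* is a single agent of $\mathcal L$, or a matched $k\in\mathcal K$ with $x_k<2\delta$. Choose a maximal set of vertex-disjoint directed paths, of at most $N$ arcs each, from active agents to sinks. On each path, exchange matched and unmatched links, erase the arcs, and deactivate the first agent.
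3. Let $d(j)$ be the distance from the active agents to $j$ along the remaining arcs, and let $m_j=\delta[1-d(j)/N]^+$. Lower each $x_k$ by $m_k$ and raise each $x_\ell$ by $m_\ell$.

Finally, agent $j$ of type $s$ outputs the level $\varphi_s^{-1}([x_j-3\delta]^+)$.

### C. Proof

**Claim 6.** *Algorithm 1 outputs an $\epsilon$-pairwise stable solution.*

**Proof.** After step 2, each $\mathcal K$-agent on a chosen path is inactive and has no incoming arc. Each $\mathcal L$-agent on it is matched and has no outgoing arc. By maximality, no path of at most $N$ arcs now leads from an active agent to a sink. So sinks do not move in step 3.

Inactive singles of $\mathcal K$ do not move either, since they have no incoming arcs. Active agents lose $\delta$ in each phase, and matched agents of $\mathcal L$ stay matched. Hence all amounts remain at least $\delta$, and every single agent ends below $2\delta$ and outputs zero.

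Define the *error* of a link as $x_k+x_\ell-w$ if it is matched, and as $w-x_k-x_\ell$ otherwise. Initially no error is positive. A link without an arc after step 2 has error at most zero, and step 3 adds at most $\delta$. On an arc $u\to v$ we have $d(v)\le d(u)+1$, so the error grows by $m_u-m_v\le\delta/N$. After phase $i$, every error is therefore at most $\delta+i\delta/N\le2\delta$.

A matched link once passed a test, so $w>0$, and it ends with $x_k+x_\ell\le w+2\delta$. Its two output amounts thus sum to less than $w$. The output levels are therefore defined, and they are agreeable by (1).

Every link has $x_k+x_\ell\ge w-2\delta$. For an unmatched link this is the error bound. For a matched link it held when the link became matched. The sum has not fallen since then, because $k$ is reachable only through $\ell$, so that $m_k\le m_\ell$. The output amounts on any link hence sum to at least $w-8\delta>w-2\eta$. If both levels could agreeably rise by $\epsilon$, their total value would exceed $w$, contrary to (1). ∎

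**Proof of Theorem 2.** For (a), it remains to implement step 2, since the other steps take $O(N)$ rounds. Name a path by the link numbers used at both ends of each of its links. There are at most $N\Delta^{2N}$ names. Process them in order of increasing length, switching all surviving paths of the current name at once.

These paths are disjoint. No shorter path survives, so the $i$th vertex of each is at distance $i$ from the active agents. Two of them could thus meet only at the same position, and their common name would then make them equal. A probe and an acknowledgment handle each name in $O(N)$ rounds, which gives the deterministic bound.

For the randomized bound, follow [16] and run Luby's algorithm [22] on the intersection graph of the paths. It finds a maximal independent set in a graph with $M$ vertices in $O(\log M)$ iterations with high probability. Here $M\le n^{O(N)}$, and each iteration takes $O(N)$ rounds.

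For (b), we use only that the context is universal. Let $H$ be a path with edges $e_1,\dots,e_m$ in which every vertex prefers its edge of smaller index, as in [14]. Its unique stable matching is $\{e_1,e_3,\dots\}$. After $e_1$ is deleted, it is $\{e_2,e_4,\dots\}$.

The two corresponding markets have the same $\Theta(m)$ agents and differ in one link. Their unique $\epsilon$-stable matchings disagree on every cross link. The cross link of $e_m$ is at distance at least $m-2$ from the deleted link. In fewer than $m-3$ rounds, its ends have the same output distribution in both markets. They cannot be correct with probability above $1/2$ in both. ∎

The proof of (a) uses only a currency, and the proof of (b) uses only universality. Their conclusions are incompatible on markets of degree three over $\mathcal F$. So no context has both properties, which completes the proof of Theorem 1.

Some hypothesis like tunability is needed. Consider the context whose only agreeable set is $[0,1]^2$. Its flat frontier rules out a currency. It is not universal either, because every maximal matching is $\epsilon$-stable, and one can be found in $O(\Delta)$ rounds [23].

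## V. Application: Cognitive Radio Market

### A. Utility Functions and Matching Problem Formulation

In the model of [1, Section IV], a primary user (PU) grants access time $\tau\in[0,1]$ to a secondary user (SU). In return, the SU relays the PU's data at received power $P$. The utilities are

$$u=\frac{R+\log_2(1+P/\sigma^2)}{2(1+\tau)}-R,\qquad v=\alpha\tau-\frac{cP}{2|h|^2}.$$

Here $R>0$ is the PU's direct rate, $\alpha>0$ is the SU's net gain per unit of access time, $c$ is its cost of power, and $h$ is the gain of the relay channel. We omit the truncation of utilities at zero in [1], so that users reject terms worse than staying single.

Take finitely many values of $R$ and $\alpha$ as the types. Let the quality $\theta=2|h|^2/(c\sigma^2)$ of each link be any positive number; we do not require the gains to arise from a planar placement. The levels $(a,b)$ can be met with access time $\tau$ exactly when

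$$\Pi(a,\tau):=2^{\,2(1+\tau)(a+R)-R}-1\ \le\ \theta\,(\alpha\tau-b).$$

### B. Negotiating One Resource or Two

Hamza and Shamma also consider fixing the time offer, in a variant of this model, and observe faster convergence in simulations. For the present model, that restriction changes the class of the market.

**Proposition 1.** *If the access time is fixed at a common value $\tau_0\in(0,1]$, the context has a currency. If it is negotiated, the context is universal.*

**Proof.** With fixed time, taking logarithms gives the currency

$$\varphi_{\rm PU}(a)=\ln\frac{\Pi(a,\tau_0)}{\Pi(0,\tau_0)},\qquad\varphi_{\rm SU}(b)=\ln\frac{\alpha\tau_0}{\alpha\tau_0-b}$$

on the ranges $[0,\infty)$ and $[0,\alpha\tau_0)$.

With negotiated time, the agreeable sets are $\{G\le\theta\}$, where

$$\frac1{G(a,b)}=\max_{0\le\tau\le1}\frac{\alpha\tau-b}{\Pi(a,\tau)},\qquad(a,b)\in[0,\infty)\times[0,\alpha).$$

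This $G$ is continuous and strictly increasing, and it tends to infinity as $a\to\infty$ or $b\to\alpha$. So the context is tunable. By Theorem 1, it suffices to rule out a currency.

For bounded $a$, the derivative $\partial_\tau\ln\Pi$ is bounded, whereas $\partial_\tau\ln(\alpha\tau-b)\ge\alpha/(\alpha-b)$. Thus $\tau=1$ is optimal when $b$ is close enough to $\alpha$, and then

$$G(a,b)=\frac{\Pi(a,1)}{\alpha-b}.\tag{7}$$

Define $a_j$ by $\Pi(a_j,1)=2^j\Pi(0,1)$, and let $b_m=\alpha(1-2^{-m})$. By (7), $G(a_{j+1},b_m)=G(a_j,b_{m+1})$ for all $m$ beyond a threshold that depends on $j$.

Suppose that a currency exists. By (2), all increments $[a_j,a_{j+1}]$ have one common value. So do all $[b_m,b_{m+1}]$ with $m\ge m_0$, where $m_0$ is the threshold for $j=0$. Applying (2) again,

$$G(a_j,b_{m_0})=G(0,b_{m_0+j})=\frac{\Pi(a_j,1)}{\alpha-b_{m_0}}\qquad\text{for all }j.$$

But any fixed $\tau\in(b_{m_0}/\alpha,1)$ gives $G(a,b_{m_0})\le\Pi(a,\tau)/(\alpha\tau-b_{m_0})$, and $\Pi(a,\tau)/\Pi(a,1)\to0$ as $a\to\infty$. This is a contradiction. ∎

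By Theorem 2, a network with bounded degrees and gains that negotiates only power can clear in a time independent of its size. If it negotiates both resources, then for small $\epsilon$ no protocol, blind or otherwise, can guarantee a sublinear number of rounds.

## VI. Conclusion

We showed that a tunable context is either an assignment game after a change of units or is able to simulate every marriage problem. In the second case it is complete for the context-free matching problem. For bounded degrees and aspiration levels, the same alternative separates clearing in a size-independent number of rounds from clearing that needs linearly many rounds at small precision.

The lower bound concerns worst-case markets, and the precision $\epsilon_0$ depends on the context and is not quantified here. Two questions remain open. One is how $\epsilon_0$ scales with the distance from a currency. The other is how to classify contexts that are not tunable, such as those with finitely many agreement functions.
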